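\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Beamforming Beyond Segmentation: Exact High-INR Limits for Nulling Moving Interferers with Band-Limited Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive beamformers usually handle moving interferers by seeking time segments over which the scene is nearly stationary. This paper determines what is possible without that restriction. An array of $p$ sensors receives $r<p$ white Gaussian interferers, each with interference-to-noise ratio (INR) $\rho$. Their unknown sensor responses are independent stationary Gaussian processes whose common spectrum fills a band of $b$ cycles per snapshot. For long records and $\rho\to\infty$, one number, $\lambda=prb/(p-r)$, governs performance. The smallest mean residual level, in decibels, of any causal distortionless processor is asymptotically $\min(\lambda,1)$ times the INR in decibels, and no fixed look-ahead improves it. A Capon beamformer over weight trajectories attains this limit without knowing $r$ or $b$. Segmented Capon beamformers cancel only a bounded number of decibels, even with segments chosen in hindsight. When $\lambda<1$, a batch trajectory beamformer with look-ahead slightly longer than $\ln\rho$ reduces the ratio from $\lambda$ to zero. The optimal weak-signal batch gain, averaged over the INR in decibels, tends to $\max(0,\,1-r/p-rb)$.
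\end{abstract}

\section{Introduction}

An adaptive beamformer learns from its own data where to place nulls. Capon's beamformer \cite{capon} does so by minimizing output power under a unity gain constraint on the target. For interferers that stay fixed, the cost of learning is well understood, from the rule of Reed, Mallett and Brennan \cite{rmb} to recent finite-training limits \cite{cheng}.

Motion changes the problem. A short training window gives a poor covariance estimate, and a long one averages over positions that the interferers have left. Baggeroer and Cox \cite{baggeroer} described the resulting limits for passive sonar. Mittal, Corey, Cuji, Buck and Singer \cite{mittal} let the data choose the window. Their batch segmented beamformer partitions the record by dynamic programming, and their online segmented beamformer aims to match it causally. Two questions lie behind that design. Is the best segmentation close to the best that any beamformer can do? And can an online beamformer approach a batch one?

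Other responses to motion include null broadening \cite{gershman} and weights that vary within the training window \cite{hayward}, an idea related to basis expansion models in equalization \cite{giannakis}. To the author's knowledge, none of these methods has been matched by a lower bound that holds for all distortionless processors.

This paper answers both questions at high INR for the standard Gaussian model of motion through a diffuse field. There are $p$ sensors and $r<p$ interferers with equal power $\rho$ and equal, strictly limited Doppler spread $b$. Neither their waveforms nor their array responses are known. The answers depend on the \emph{load}
\begin{equation}\label{eq:load}
\lambda=\frac{prb}{p-r},\qquad \bar\lambda=\min(\lambda,1).
\end{equation}
Measured by its geometric mean, the output residual behaves as follows when $\lambda<1$, that is, when $b<1/r-1/p$.
\begin{center}
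\begin{tabular}{lll}
\hline
Processor & Residual power & Result\\
\hline
Segmented Capon, best segment in hindsight & at least $\rho^{1-o(1)}$ & Proposition 1\\
Best online processor, any fixed look-ahead & $\rho^{\lambda+o(1)}$ & Theorem 1\\
Batch trajectory beamformer & $\rho^{o(1)}$ & Theorem 2\\
\hline
\end{tabular}
\end{center}
Thus both answers are negative, and each gap is a power of the INR. For $\lambda\ge1$, the best online exponent is one. Theorem 3 shows that the same threshold governs the weak-signal gain of unrestricted batch processing, averaged over the INR in decibels.

The main contribution is Theorem 1. Its beamformer applies Capon's principle to band-limited weight trajectories and imposes unity gain only at the snapshot being filtered. The central estimate shows that this construction finds all $p-r$ interference-free directions at once. The same estimate yields the converse: it limits how much of the entropy of a new snapshot can lie outside the look direction, so the rest must appear at the output.

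The proofs draw on earlier ideas. The power law for noisy prediction of a band-limited process follows from Szeg\H{o}'s formula and underlies Lapidoth's analysis of fading channels \cite{lapidoth}. Bounding the entropy of a bilinear observation through its Jacobian is due to Morgenshtern \emph{et al.} \cite{morgenshtern}, and the use of B\'ezout's theorem and subharmonicity for this purpose is due to Koliander \emph{et al.} \cite{koliander}. Those two works treat independent blocks of fixed length, and Lemma 5 adapts their method to a stationary process. The counting of polynomial null vectors follows Forney \cite{forney}, and the treatment of small singular values follows L\"uck \cite{luck}.

\section{Signal Model}

An array of $p$ sensors observes one target and $r$ interferers, $1\le r<p$, in a single frequency bin. The snapshots are
\begin{equation}
x_t=s_t\nu+\sqrt\rho\,y_t+n_t\in\C^p,\qquad y_t=A_tg_t,\qquad t\in\mathbb Z,
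\end{equation}
and observation begins at $t=0$. The steering vector $\nu$ is known and has unit norm. The following four processes are independent, and their laws do not depend on $\rho$.
\begin{itemize}
\item The target $s_t$ is strictly stationary with finite power.
\item The noise vectors $n_t$ are i.i.d.\ $\mathcal{CN}(0,I_p)$.
\item The interferer waveforms $g_t$ are i.i.d.\ $\mathcal{CN}(0,I_r)$.
\item The entries of $A_t\in\C^{p\times r}$ are independent stationary circular Gaussian processes of unit variance. Their common spectral density $f$ satisfies $f\ge f_0>0$ on an interval of length $b\in(0,1)$ and vanishes elsewhere.
\end{itemize}
The last assumption includes the flat spectrum and Clarke's spectrum \cite{clarke}, which describe uniform motion through three- and two-dimensional diffuse fields. In both cases, $b$ is twice the distance traveled per snapshot, in wavelengths.

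Two normalizations are free. The laws of $A$ and $n$ are unitarily invariant, so $\nu$ is taken to be the first coordinate vector. Multiplying $A_t$ by a tone and $g_t$ by its conjugate leaves $y_t$ unchanged, so the band may be placed anywhere.

\section{Capon Beamformer}

\subsection{Ensemble Beamformer}

An omniscient Capon beamformer knows $R_t=I+\rho A_tA_t^H$ and has gain $\nu^HR_t^{-1}\nu$. As $\rho\to\infty$, this gain decreases to the squared distance from $\nu$ to the range of $A_t$, whose mean is $1-r/p$. Motion therefore costs nothing when the responses are known.

\subsection{Generalized Sidelobe Canceler}

Write $x_t=(d_t,u_t)$, where $d_t=\nu^Hx_t$ is the conventional output and $u_t\in\C^{p-1}$ contains no target. A \emph{distortionless processor} outputs
\begin{equation}
z_t=d_t-F_t,
\end{equation}
where $F_t$ is any measurable function of $u_t$, of the other observed snapshots, and of an independent random seed. It has \emph{look-ahead} $D$ if it uses no snapshot later than $t+D$. It may depend on all model parameters.

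This class contains every beamformer $z_t=w^Hx_t$ with $w^H\nu=1$ whose weights are trained without $x_t$. Excluding $d_t$ from $F_t$ is essential, because weights fitted to the current snapshot can output zero by canceling the target. Performance is measured by the mean residual level
\begin{equation}
\cL_T=\frac1T\sum_{t=0}^{T-1}\E\ln\big(1+|z_t-s_t|^2\big).
\end{equation}
It is $O(1)$ for the omniscient beamformer and $\ln\rho+O(1)$ for the conventional one.

\subsection{Segmented Beamformer}

Let $\cI$ be a finite interval containing $t$, with $t$ removed. The segmented output is $z_t^{\cI}=w_{\cI}^Hx_t$, where
\begin{equation}
w_{\cI}=\frac{\hat R_{\cI}^{-1}\nu}{\nu^H\hat R_{\cI}^{-1}\nu},\qquad
\hat R_{\cI}=\delta_{\cI}I+\sum_{i\in\cI}x_ix_i^H .
\end{equation}
The loading $\delta_{\cI}>0$ may depend on $\rho$ and on the snapshots in $\cI$. Intervals ending at $t$ give the online segmented beamformer of \cite{mittal} and all sliding windows. Two-sided intervals give batch segmentation with the current snapshot left out.

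\medskip\noindent\textbf{Proposition 1 (Segmentation Floor).}
\emph{For every $\epsilon>0$ there is $c>0$ such that, for all large $\rho$ and every $t$,
\[
\Pr\big(|z_t^{\cI}-s_t|^2\ge c\rho\ \text{ for all }\cI\big)\ge1-\epsilon .
\]
Hence $\cL_T\ge(1-o(1))\ln\rho$ for every rule that selects the segments, even in hindsight.}

\smallskip\noindent\textbf{Proof.}
The process $y$ is ergodic and $\E y_ty_t^H=rI$. The averages of $\|s_i\nu+n_i\|^2$ over the sets $\cI$ have an almost surely finite supremum, by the ergodic theorem on each side of $t$. Therefore
\[
\sup_{|\cI|>N}\Big\|\frac1{\rho|\cI|}\sum_{i\in\cI}x_ix_i^H-rI\Big\|\to0
\]
in probability as $N,\rho\to\infty$. Whatever the loading, it follows that $w_{\cI}\to\nu$ and $\rho^{-1/2}(z_t^{\cI}-s_t)\to\nu^Hy_t$, uniformly over $|\cI|>N$. Since $\nu^Hy_t\ne0$ almost surely, some fixed $N$ and $c$ handle all these sets with probability $1-\epsilon/2$.

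There are finitely many sets with $|\cI|\le N$. Condition on $s,n,g$ and on $A_i$ for $0<|i-t|\le N$. Every finite covariance matrix of $f$ is positive definite, so the entries of $A_t$ retain a conditional variance $\sigma_N^2>0$. Since $\|w_{\cI}\|\ge1$, the residual is conditionally Gaussian with variance at least $\rho\sigma_N^2\|g_t\|^2$. Thus
\[
\Pr(|z_t^{\cI}-s_t|^2<c\rho)\le\E\min\{1,\ c/(\sigma_N^2\|g_t\|^2)\},
\]
which tends to zero with $c$. A union bound completes the proof. \done

\section{Trajectory Beamforming}

\subsection{Optimality Equation}

A rough count motivates the construction. A weight trajectory $w(t)$ of bandwidth $\kappa$ has $p\kappa$ parameters per snapshot. The $r$ sequences $w(t)^HA_t$ have bandwidth $b+\kappa$, so making them vanish imposes $r(b+\kappa)$ conditions per snapshot. Nulling should become possible at
\begin{equation}
\kappa_0=\frac{rb}{p-r},\qquad\text{where}\qquad p\kappa_0=r(b+\kappa_0)=\lambda .
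\end{equation}

To implement this, divide time into blocks of length $L$ and consider $\cB=\{0,\dots,L-1\}$. Put $\omega=e^{2\pi\mathrm i/L}$. A trajectory of order $K\in\{1,\dots,L\}$ is
\[
w(t)=E_t\theta=L^{-1/2}\sum_{q=0}^{K-1}\omega^{-qt}\theta_q,\qquad\theta_q\in\C^p .
\]
The matrices $E_t\in\C^{p\times pK}$ satisfy $\sum_{t\in\cB}E_t^HE_t=I$ and $E_tE_t^H=(K/L)I$. For a training set $\cI\subseteq\cB$, the loaded output power is
\begin{equation}\label{eq:energy}
\sum_{i\in\cB}\|w(i)\|^2+\sum_{i\in\cI}|w(i)^Hx_i|^2=\theta^HH_{\cI}\theta,\qquad
H_{\cI}=I+\sum_{i\in\cI}E_i^Hx_ix_i^HE_i .
\end{equation}
Minimizing \eqref{eq:energy} subject to $w(t)^H\nu=1$ at the single time $t$ gives
\begin{equation}\label{eq:weights}
w(t)=\frac{C_{t,\cI}\,\nu}{\nu^HC_{t,\cI}\,\nu},\qquad C_{t,\cI}=E_tH_{\cI}^{-1}E_t^H,\qquad z_t=w(t)^Hx_t .
\end{equation}
Order $K=1$ is the loaded Capon beamformer. Order $K=0$ will denote the conventional beamformer.

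\subsection{Batch and Online Trajectory Beamformers}

The Batch Trajectory Beamformer (BTB) uses $\cI=\cB\setminus\{t\}$. The Online Trajectory Beamformer (OTB) uses $\cI=[0,t)$. Both select the order for each block by exponential weighting \cite{cbl} of the output levels in earlier blocks. Algorithm~\ref{alg} gives the OTB, and the BTB differs only in its training set. With Woodbury updates, the OTB costs $O(p^2L^3)$ operations per snapshot.

\begin{algorithm}[ht]
\caption{Online Trajectory Beamformer (OTB)}\label{alg}
\begin{algorithmic}[1]
\Require Snapshots $x_t$, steering vector $\nu$, block length $L$
\State $\mathrm{score}(K)\gets0$ for $K=0,\dots,L$
\For{each block}
 \State Draw $K^\star$ with probability proportional to $\exp(-\mathrm{score}(K)/L)$
 \State $H^{(K)}\gets I_{pK}$ for $K=1,\dots,L$
 \For{each $t$ in the block}
  \State $z^{(0)}\gets\nu^Hx_t$
  \For{$K=1,\dots,L$}
   \State $C\gets E_t(H^{(K)})^{-1}E_t^H$, \quad $z^{(K)}\gets\nu^HCx_t/(\nu^HC\nu)$
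   \State $H^{(K)}\gets H^{(K)}+E_t^Hx_tx_t^HE_t$
  \EndFor
  \State Output $z_t=z^{(K^\star)}$
  \State $\mathrm{score}(K)\gets\mathrm{score}(K)+L^{-1}\ln(1+|z^{(K)}|^2)$ for all $K$
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Three elementary facts will be used repeatedly. Let $\mu=1+\max_{t\in\cB}\|x_t\|^2$. The matrix $C_{t,\cI}$ decreases as $\cI$ grows, and $I\preceq H_{\cI}\preceq\mu I$ gives
\begin{equation}\label{eq:crude}
(L\mu)^{-1}I\preceq C_{t,\cI}\preceq I .
\end{equation}
The Cauchy--Schwarz inequality in \eqref{eq:weights} then gives
\begin{equation}\label{eq:cs}
1+|z_t|^2\le\frac{1+x_t^HC_{t,\cI}\,x_t}{\nu^HC_{t,\cI}\,\nu}\le L\mu^2 .
\end{equation}
For $t\notin\cI$, the matrix determinant lemma gives
\begin{equation}\label{eq:tele}
\ln(1+x_t^HC_{t,\cI}\,x_t)=\ln\det H_{\cI\cup\{t\}}-\ln\det H_{\cI}.
\end{equation}

\section{Theoretical Analysis}

\subsection{Problem Setup}

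All results concern the model of Section II. The record length $T$ tends to infinity first. Then $\rho\to\infty$, with $p$, $r$, $f$ and the target law fixed. The block length $L=L(\rho)$ is any power of two with
\begin{equation}\label{eq:L}
L/\ln\rho\to\infty,\qquad \ln L/\ln\rho\to0,
\end{equation}
for example $L\approx\ln^2\rho$. Write $\Lambda=L\ln\rho$, so that $L\ln L=o(\Lambda)$. Note that $\E\mu=O(L\rho)$.

One further measure describes unrestricted batch processing. Take a target-free record $x=(x_0,\dots,x_{T-1})$, and let $x^{(t,s)}$ be the record with $s\nu$ added at time $t$. The best output signal-to-interference-plus-noise ratio per unit power of a weak target sample is
\begin{equation}\label{eq:gain}
\Gamma_{t,T}=\sup_\phi\frac{\big|\partial_s\E\phi(x^{(t,s)})|_{s=0}\big|^2}{\E|\phi(x)|^2}.
\end{equation}
Here $\phi$ ranges over bounded measurable statistics and $\partial_s$ is the Wirtinger derivative. For fixed linear weights, the ratio is the usual array gain. Define $\Gamma(\rho)=\lim_TT^{-1}\sum_t\Gamma_{t,T}$. The proof of Theorem 3 shows that this limit exists.

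\subsection{Main Results}

\noindent\textbf{Theorem 1 (Exact Online Exponent).}
\emph{(a) For each fixed $D\ge0$, uniformly over all distortionless processors with look-ahead $D$,
\[
\liminf_{T\to\infty}\cL_T\ge(\bar\lambda-o(1))\ln\rho .
\]
(b) Under \eqref{eq:L}, the OTB, whose weights use only past snapshots, satisfies
\[
\limsup_{T\to\infty}\cL_T\le(\bar\lambda+o(1))\ln\rho .
\]}

\noindent\textbf{Theorem 2 (Batch Exponent).}
\emph{If $\lambda<1$ and \eqref{eq:L} holds, the BTB satisfies $\limsup_{T}\cL_T=o(\ln\rho)$.}

\medskip\noindent\textbf{Theorem 3 (Average Batch Gain).}
\emph{For every $b\in(0,1)$,
\[
\lim_{\rho\to\infty}\frac1{\ln\rho}\int_1^\rho\Gamma(\rho')\,\frac{d\rho'}{\rho'}=\max\Big(0,\ 1-\frac rp-rb\Big).
\]}

For example, with $p=15$ sensors and $r=2$ interferers, the critical spread is $b=13/30$. At $b=0.05$, the load is $\lambda=3/26$, so the OTB asymptotically removes $23/26$ of the INR in decibels. The average batch gain is $23/26$ of the omniscient gain.

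\subsection{Determinant Estimates}

The first lemma bounds determinants from above. The second bounds them from below using a single realization, and the third supplies that realization.

\medskip\noindent\textbf{Lemma 1 (Band-Limited Covariances).}
\emph{Fix $a\in(0,1)$ and $c>0$. Let $\Sigma$ be the $L\times L$ covariance matrix of a stationary sequence with variance at most $c$ and spectrum in an interval of length $a$. Then $\ln\det(I+\rho\Sigma)\le(a+o(1))\Lambda$, uniformly over such sequences.}

\smallskip\noindent\textbf{Proof.}
By modulation, assume that the interval is $[0,a]$, and fix $\epsilon>0$. The function $a-\mathbf 1_{[0,a]}$ has mean zero. Smoothing it gives a real trigonometric polynomial $\psi$ of mean zero with $\psi<a+\epsilon$ everywhere and $\psi<a-1+\epsilon$ on $[0,a]$. Write $\psi=2\operatorname{Re}\Psi$ on the unit circle, where $\Psi$ is a polynomial in the delay variable with $\Psi(0)=0$. A long enough Taylor polynomial $P$ of $e^\Psi$ has $P(0)=1$, $|P|^2\le e^{a+\epsilon}$ on the circle, and $|P|^2\le e^{a-1+\epsilon}$ on the band.

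Apply the prediction-error filter $P^{\lceil\ln\rho\rceil}$ to a sequence with covariance $I+\rho\Sigma$. Its output variance is at most $(1+c)(e\rho)^{a+\epsilon}$. The determinant is the product of the successive innovation variances. All but the first $O(\ln\rho)=o(L)$ obey this bound, and those are at most $1+c\rho$. Let $\epsilon\to0$. \done

\noindent\textbf{Lemma 2 (One Realization Suffices).}
\emph{All matrices here have $O(L)$ rows and columns.}

\emph{(a) Suppose that $X^\circ$ has norm $O(1)$ and has integer entries in some orthonormal bases. If $\|X-X^\circ\|_F^2=O(\sqrt L)$, then at least $\operatorname{rank}X^\circ-o(L)$ singular values of $X$ exceed $1/L$.}

\emph{(b) Let the entries of $X(Z)$ be holomorphic polynomials of degree at most two in a standard complex Gaussian vector $Z$. Suppose that $N$ singular values of $X(Z^\circ)$ exceed $L^{-2}$ at a point with $0<\|Z^\circ\|^2=O(L)$. Then there are deterministic matrices $U,V$, each with $N$ orthonormal columns, such that
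\[
\E\ln|\det U^HX(Z)V|^2\ge-O(L\ln L).
\]
In particular, $\E\ln\det(I+\rho X(Z)X(Z)^H)\ge N\ln\rho-o(\Lambda)$.}

\smallskip\noindent\textbf{Proof.}
(a) The product of the nonzero eigenvalues of $X^{\circ H}X^\circ$ is, up to sign, a coefficient of an integer characteristic polynomial. It is therefore at least one. Since the norm is bounded, only $O(L/\ln L)$ nonzero singular values of $X^\circ$ lie below $L^{-1/8}$. Only $O(L^{3/4})$ singular values of $X-X^\circ$ exceed $L^{-1/8}/2$. Weyl's inequality gives the claim.

(b) Take $U,V$ from the leading singular vectors of $X(Z^\circ)$. The polynomial $P(Z)=\det U^HX(Z)V$ has degree at most $2N$, and $|P(Z^\circ)|\ge L^{-2N}$. Put $R=\|Z^\circ\|$ and write $Z=\xi Z^\circ/R+Z_\perp$, with $\xi\sim\mathcal{CN}(0,1)$ independent of $Z_\perp$. The law of $Z_\perp$ is invariant under multiplication by a phase. Averaging over that phase and using subharmonicity gives
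\[
\E\ln|P(Z)|\ge\E\ln|P(\xi Z^\circ/R)| .
\]
Factor the polynomial in $\xi$ on the right. For each root $a$, Jensen's formula and $\E\ln|\xi|>-1$ give
\[
\E\ln|\xi-a|=\E\ln\max(|\xi|,|a|)\ge\ln\max(1,|a|)-1\ge\ln|R-a|-\ln(1+R)-1 .
\]
Summing over the roots yields $\E\ln|P(Z)|\ge\ln|P(Z^\circ)|-O(L\ln L)$. The last assertion follows from $\det(I+\rho XX^H)\ge\rho^N|\det U^HXV|^2$. \done

For an integer $m\ge1$, define a $p\times r$ matrix $\hat A(\zeta)$ of integer polynomials. Its columns are the coefficient vectors, in the basis $1,Y,\dots,Y^{p-1}$, of
\[
Y^j(Y-\zeta^m)^{p-r},\qquad j=0,\dots,r-1 .
\]
Each entry is a bounded multiple of one monomial of degree at most $Q=(p-r)m$. The last $r$ rows form a triangular matrix with unit diagonal.

\medskip\noindent\textbf{Lemma 3 (Polynomial Null Vectors).}
\emph{For $K\ge rm$, the polynomial row vectors $\alpha(\zeta)$ of degree less than $K$ with $\alpha\hat A=0$ form a space of dimension $(p-r)(K-rm)$.}

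\smallskip\noindent\textbf{Proof.}
First let $m=1$ and $K=r$. Regard $\alpha(\zeta)$ as a linear functional on polynomials in $Y$ of degree less than $p$. It annihilates $(Y-\zeta)^k$ for $p-r\le k\le p-1$. Differentiating in $\zeta$ shows inductively that its $i$th derivative annihilates $(Y-\zeta)^k$ for $p-r+i\le k\le p-1$. If $\alpha\ne0$ has degree $i\le r-1$, that derivative is a nonzero constant functional annihilating $(Y-\zeta)^{p-1}$ for every $\zeta$. These polynomials span the whole space, a contradiction.

For general $m$, separating exponents modulo $m$ shows that $\alpha\mapsto\alpha\hat A$ is injective for $K=rm$. Its domain and its codomain, the $r$-vectors of degree less than $K+Q$, both have dimension $prm$, so it is onto. Multiplying by powers of $\zeta$ shows that it remains onto for larger $K$. The kernel then has dimension $pK-r(K+Q)=(p-r)(K-rm)$. \done

\subsubsection*{The Reference Realization}
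Place the band at $[-L^{-1/2},\,b-L^{-1/2}]$ and choose
\[
m=\left\lfloor\frac{\min(b,\,1/r-1/p)\,L-2\sqrt L}{p-r}\right\rfloor .
\]
Then $prm\le L$ and $prm/L\to\bar\lambda$. If $\lambda<1$, then also $Q/L\to b$ and $rm/L\to\kappa_0$.

Let $\Sigma$ and $\Pi$ be the $L\times L$ covariance matrices with spectra $f$ and the indicator of the band, respectively. Since $\Sigma\succeq f_0\Pi\succeq f_0\Pi^2$, each entry of $A$ on $\cB$ can be written as
\[
\sqrt{f_0}\,\Pi Z_1+(\Sigma-f_0\Pi^2)^{1/2}Z_2
\]
with independent standard Gaussian vectors $Z_1,Z_2$. Let $Z$ collect all these vectors and all $g_t$, $t\in\cB$. Then $y_t$ is a quadratic polynomial in $Z$.

For $0\le q\le Q$, the unit tone $\varphi_q=L^{-1/2}(\omega^{qt})_{t\in\cB}$ has its frequency at least $L^{-1/2}$ inside the band. The tail of the Fej\'er kernel gives
\begin{equation}\label{eq:fejer}
\|(I-\Pi)\varphi_q\|^2\le\varphi_q^H(I-\Pi)\varphi_q\le2\int_{L^{-1/2}}^{1/2}\frac{d\vartheta}{4L\vartheta^2}\le L^{-1/2}.
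\end{equation}
Given an integer stride $M$, let $\hat g(\zeta)=(1,\zeta^M,\dots,\zeta^{(r-1)M})^\top$. Define the reference point $Z^\circ$ by setting $g_t=\hat g(\omega^t)$ and, for entry $(i,j)$, $Z_1=f_0^{-1/2}(\hat A_{ij}(\omega^t))_t$ and $Z_2=0$. Then $\|Z^\circ\|^2=O(L)$, and \eqref{eq:fejer} gives
\begin{equation}\label{eq:ref}
\sum_{t\in\cB}\|A_t(Z^\circ)-\hat A(\omega^t)\|_F^2=O(\sqrt L).
\end{equation}

\subsection{Achievability}

Let $J$ consist of the first $p-r$ columns of $I_p$, and let $\gamma_t$ be the smallest eigenvalue of $J^HC_{t,\cB}J$. Since $\nu$ is the first column of $J$, every $\cI\subseteq\cB$ satisfies
\begin{equation}\label{eq:gamma}
J^HC_{t,\cI}J\succeq\gamma_tI,\qquad \nu^HC_{t,\cI}\,\nu\ge\gamma_t,\qquad (L\mu)^{-1}\le\gamma_t\le1 .
\end{equation}
The next lemma is the central estimate. Part (ii) says that training leaves $p-r$ directions essentially unsuppressed at almost every time.

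\medskip\noindent\textbf{Lemma 4 (Nulling Trajectories).}
\emph{Let $\lambda<1$. Fix $\kappa>\kappa_0$ with $\beta=r(b+\kappa)<1$, and let $K/L\to\kappa$. Then
\begin{align*}
\text{(i)}\quad&\E\ln\det H_{\cB}\le(\beta+o(1))\Lambda,\\
\text{(ii)}\quad&\textstyle\sum_{t\in\cB}\E\ln(1/\gamma_t)=o(\Lambda),\\
\text{(iii)}\quad&\textstyle\sum_{t\in\cB}\E\ln(1+x_t^HC_{t,\cB\setminus\{t\}}\,x_t)=o(\Lambda).
\end{align*}}

\noindent\textbf{Proof.}
\subsubsection{Removing Noise and Target}
Put $G_{\cI}=I+\rho\sum_{t\in\cI}E_t^Hy_ty_t^HE_t$ and
\[
B=1+\max_{t\in\cB}\big(\|s_t\nu+n_t\|^2+\|g_t\|^2\big).
\]
Applying $|a+a'|^2\le2|a|^2+2|a'|^2$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:compare}
H_{\cI}\preceq2BG_{\cI},\qquad G_{\cI}\preceq2BH_{\cI}.
\end{equation}
Since $\E\ln B=O(\ln L)$, factors of $B$ change expected log-determinants by only $o(\Lambda)$.

\subsubsection{Upper Bound}
Let $\Phi=[E_t^HA_t]_{t\in\cB}\in\C^{pK\times rL}$. Then $G_{\cB}\preceq B(I+\rho\Phi\Phi^H)$. By concavity,
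\[
\E\ln\det(I+\rho\Phi\Phi^H)\le\ln\det(I+\rho\,\E\Phi^H\Phi).
\]
The $(t,t')$ block of $\E\Phi^H\Phi$ is
\[
\frac pL\sum_{q=0}^{K-1}\int e^{2\pi\mathrm i(\vartheta+q/L)(t'-t)}f(\vartheta)\,d\vartheta\ \cdot I_r .
\]
So $\E\Phi^H\Phi$ consists of $r$ copies of a stationary covariance matrix with variance at most $p$ and spectrum in an interval of length $b+K/L$. Lemma 1, applied with any $a$ slightly above $b+\kappa$, proves (i).

\subsubsection{Lower Bound}
Fix a power of two $\tau$ with $1/\tau<\min(\kappa-\kappa_0,\,1-\beta)$. Let $S\subset\cB$ be a residue class modulo $\tau$, of size $\ell=L/\tau$. Shifting time in the reference realization changes the reference matrix below only by row phases and a column permutation, so assume $0\in S$. Consider
\[
X(Z)=\tau\big[\,\mathbf 1_{t\notin S}\,E_t^Hy_t,\ \ \mathbf 1_{t\in S}\,E_t^HJ\,\big]_{t\in\cB}.
\]
Use the stride $M=K+Q$, and obtain $X^\circ$ by replacing $y_t$ with $\hat A(\omega^t)\hat g(\omega^t)$. By \eqref{eq:ref}, $\|X(Z^\circ)-X^\circ\|_F^2=O(\sqrt L)$. The norm of $X^\circ$ is bounded because $\sum_tE_t^HE_t=I$. Since $\tau\mathbf 1_{t\in S}=\sum_{i<\tau}\omega^{i\ell t}$, a unitary Fourier transform in $t$ turns $X^\circ$ into an integer matrix.

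A left null vector of $X^\circ$ is a polynomial row vector $\alpha$ of degree less than $K$ such that $\alpha\hat A\hat g$ vanishes at $\omega^t$ for $t\notin S$, and $\alpha J$ vanishes at $\omega^t$ for $t\in S$. For large $L$, the degree of $\alpha\hat A\hat g$ is less than $rM\le L-\ell$, so this polynomial is zero. The stride places the $r$ components of $\alpha\hat A$ in disjoint ranges of degrees, so $\alpha\hat A=0$.

The last $r$ rows of $\hat A$ are invertible, so the condition on $\alpha J$ now forces $\alpha(\omega^t)=0$ for $t\in S$. Hence $\alpha=(\zeta^\ell-1)\alpha'$, where $\alpha'\hat A=0$ and $\deg\alpha'<K-\ell$. Since $K-\ell\ge rm$ for large $L$, Lemma 3 gives
\[
\operatorname{rank}X^\circ=pK-(p-r)(K-\ell-rm)=r(K+Q)+(p-r)\ell .
\]
Put $P_S=\sum_{t\in S}E_t^HJJ^HE_t$. Then $I+\rho XX^H\preceq\tau^2(G_{\cB\setminus S}+\rho P_S)$. For both $\cI=\cB\setminus S$ and $\cI=\cB$, Lemma 2 and \eqref{eq:compare} give
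\begin{align}
\Big(\beta+\frac{p-r}\tau-o(1)\Big)\Lambda
&\le\E\ln\det(H_{\cI}+\rho P_S)\nonumber\\
&\le\E\ln\det H_{\cI}+\sum_{t\in S}\E\ln\det(I+\rho J^HC_{t,\cI}J).\label{eq:squeeze}
\end{align}
The second step uses the determinant lemma and Fischer's inequality, which bounds a positive definite determinant by the product of the determinants of its diagonal blocks.

\subsubsection{Synthesis}
Take $\cI=\cB$ in \eqref{eq:squeeze}. Use (i) for the first term, and bound all eigenvalues of $J^HC_{t,\cB}J$ except $\gamma_t$ by one. This leaves
\[
\sum_{t\in S}\E\ln(1+\rho\gamma_t)\ge\ell\ln\rho-o(\Lambda).
\]
By \eqref{eq:gamma}, $1/\gamma_t\le(L\mu+\rho)/(1+\rho\gamma_t)$, and $\E\ln(L\mu+\rho)\le\ln\rho+O(\ln L)$. Thus $\sum_{t\in S}\E\ln(1/\gamma_t)=o(\Lambda)$. Summing over the $\tau$ classes proves (ii).

Now take $\cI=\cB\setminus S$. Since $C_{t,\cI}\preceq I$, \eqref{eq:squeeze} gives $\E\ln\det H_{\cB\setminus S}\ge(\beta-o(1))\Lambda$. Insert the elements of $S$ one at a time. Monotonicity and \eqref{eq:tele} give
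\[
\sum_{t\in S}\ln(1+x_t^HC_{t,\cB\setminus\{t\}}\,x_t)\le\ln\det H_{\cB}-\ln\det H_{\cB\setminus S}.
\]
By (i), the right side has mean $o(\Lambda)$. Summing over the classes proves (iii). \done

\noindent\textbf{Proof of Theorems 1(b) and 2.}
Let $e_i(K)$ be the average of $\ln(1+|z_t|^2)$ over block $i$ at order $K$. Its law does not depend on $i$. Suppose $\lambda<1$ and take $K$ as in Lemma 4.

For the OTB, the logarithms of the numerators in \eqref{eq:cs} sum to $\ln\det H_{\cB}$, by \eqref{eq:tele}. Parts (i) and (ii), with \eqref{eq:gamma}, give $\E e_i(K)\le(\beta+o(1))\ln\rho$. For the BTB, parts (ii) and (iii) give $\E e_i(K)=o(\ln\rho)$. If $\lambda\ge1$, order zero gives $\E e_i(0)\le\ln\rho+O(1)$.

It remains to account for order selection. Let $\pi_i$ be the selection probabilities in block $i$. The standard bound for exponential weights with nonnegative losses and learning rate $1/L$ states that, for every $K$ and $N$,
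\[
\sum_{i\le N}\sum_{K'}\pi_i(K')e_i(K')\le\sum_{i\le N}e_i(K)+L\ln(L+1)+\frac1{2L}\sum_{i\le N}\max_{K'}e_i(K')^2 .
\]
It follows by applying $e^{-a}\le1-a+a^2/2$, $a\ge0$, to the sum of the weights. By \eqref{eq:cs} and $\E\mu=O(L\rho)$, the mean of $\max_{K'}e_i(K')^2$ is $O(\ln^2\rho)$. As $N\to\infty$, selection therefore adds $O(\ln^2\rho/L)=o(\ln\rho)$ to the mean level.

Finally, $1+|z_t-s_t|^2\le2(1+|z_t|^2)(1+|s_t|^2)$, so passing from output to residual adds $O(1)$. Letting $\kappa\downarrow\kappa_0$ sends $\beta$ to $\lambda$. \done

\subsection{Converse}

In this subsection the target is zero, and $h$ denotes differential entropy. Let $\bar h$ be the entropy rate of $x$, and put
\[
\chi=r+(p-r)\bar\lambda .
\]

\noindent\textbf{Lemma 5 (Entropy of a New Snapshot).}
\emph{$\bar h\ge(\chi-o(1))\ln\rho$.}

\smallskip\noindent\textbf{Proof.}
\subsubsection{Rank of the Jacobian}
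Let $y(Z)=(A_tg_t)_{t\in\cB}$, and use the stride $M=pm$, so that $rM\le L$. Perturb $g$ by an arbitrary $\dot g$. Perturb the vectors $Z_1$ by $f_0^{-1/2}\dot A$, where each entry of $\dot A$ lies in the span of $\varphi_0,\dots,\varphi_{Q-1}$. By \eqref{eq:fejer} and \eqref{eq:ref}, the resulting derivative at $Z^\circ$ is within squared Frobenius distance $O(\sqrt L)$ of
\[
X^\circ:(\dot A,\dot g)\mapsto\big(\dot A_t\,\hat g(\omega^t)+\hat A(\omega^t)\,\dot g_t\big)_{t\in\cB}.
\]
This map has bounded norm and integer entries in the Fourier bases.

Write a left null vector of $X^\circ$ as $(\omega^t\alpha(\omega^t))_t$, where $\alpha$ is a polynomial row vector of degree less than $L$. Varying $\dot A$ shows that the coefficients of $\alpha$ vanish on each range of degrees
\[
[\,L-jM-Q,\ L-jM\,),\qquad j=0,\dots,r-1 .
\]
Thus $\alpha$ consists of $r-1$ pieces of length $M-Q=rm$ and one piece of length $L-rM+rm$, each followed by $Q$ zeros. Consequently $\deg\alpha\hat A<L$, and the pieces contribute to disjoint ranges of degrees.

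Varying $\dot g$ shows that $\alpha\hat A$ vanishes at all $L$ points $\omega^t$. So each piece annihilates $\hat A$. By Lemma 3, the short pieces vanish and the remaining piece has $(p-r)(L-rM)$ free parameters. Therefore
\[
\operatorname{rank}X^\circ=rL+(p-r)prm=(\chi-o(1))L .
\]
By Lemma 2(a), the full Jacobian $y'(Z^\circ)$ has $N=(\chi-o(1))L$ singular values above $L^{-2}$. Let $U,V$ be the matrices that Lemma 2(b) supplies for $y'(Z)$.

\subsubsection{Entropy of One Block}
Write $Z=V\xi+Z_\perp$, with $\xi\sim\mathcal{CN}(0,I_N)$ independent of $Z_\perp$. For fixed $Z_\perp$, the map $\xi\mapsto U^Hy(Z)$ consists of $N$ polynomials of degree at most two. Its Jacobian is almost surely nonsingular. By B\'ezout's theorem, each point has at most $2^N$ nonsingular preimages. The change-of-variables formula loses at most the logarithm of this number \cite{koliander}, so
\[
h(U^Hy\mid Z_\perp)\ge h(\xi)+\E\ln|\det U^Hy'(Z)V|^2-N\ln2\ge-o(\Lambda).
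\]
Conditioning on the noise and on $Z_\perp$ gives $h(U^Hx_{\cB})\ge N\ln\rho-o(\Lambda)$. The orthogonal coordinates of $x_{\cB}$ carry independent unit noise, so their conditional entropy is nonnegative. Hence
\begin{equation}\label{eq:block}
h(x_{\cB})\ge(\chi-o(1))\Lambda .
\end{equation}

\subsubsection{Dependence Between Blocks}
Consider $k$ consecutive blocks, indexed by a superscript $i$. Let $\tilde A_t=\sqrt\rho A_t+W_t$, where $W$ is independent of everything else and has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The difference $\sum_ih(x^i)-h(x)$ is the relative entropy between the joint law of the blocks and the product of their laws. It can only increase when $\tilde A^i$ is adjoined to $x^i$. Given $A$, these pairs are independent and each depends only on $A^i$. Thus
\begin{align*}
\sum_ih(x^i)-h(x)&\le\sum_iI(x^i,\tilde A^i;A^i)-I(x,\tilde A;A)\\
&\le\sum_i\big[I(\tilde A^i;A^i)+I(x^i;A^i\mid\tilde A^i)\big]-I(\tilde A;A).
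\end{align*}
Lemma 1 gives $I(\tilde A^i;A^i)=pr\ln\det(I+\rho\Sigma)\le pr(b+o(1))\Lambda$. By Szeg\H{o}'s formula, every innovation variance of an entry of $\tilde A$ is at least $\exp\int\ln(1+\rho f)$. So $I(\tilde A;A)\ge prkLb\ln(f_0\rho)$.

Finally, $g$ is independent of $(A,\tilde A)$, and $x_t-\tilde A_tg_t=n_t-W_tg_t$ has variance $1+r$ per coordinate. Therefore
\[
I(x^i;A^i\mid\tilde A^i)\le I(x^i;A^i\mid\tilde A^i,g^i)\le pL\ln(1+r).
\]
Together these give $\sum_ih(x^i)-h(x)\le k\cdot o(\Lambda)$, uniformly in $k$. Divide by $kL$, let $k\to\infty$, and apply \eqref{eq:block}. \done

The next lemma uses the beamformer itself to show where this entropy lies. It also shows that losing one recent snapshot costs nothing to first order.

\medskip\noindent\textbf{Lemma 6 (Entropy Outside the Look Direction).}
\emph{Fix $j\ge1$ and let $\cI_t=[0,t)\setminus\{t-j\}$. Uniformly in $t\ge L$,
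\[
h(x_t\mid x_{\cI_t})\le(\chi+o(1))\ln\rho,\qquad h(u_t\mid x_{\cI_t})\le(\chi-\bar\lambda+o(1))\ln\rho .
\]}

\noindent\textbf{Proof.}
For $\lambda\ge1$, $\chi=p$ and both claims are Gaussian maximum-entropy bounds. Let $\lambda<1$, and take $K,\beta$ as in Lemma 4. By stationarity, both entropies are nonincreasing in $t$. It suffices to bound their averages over $t\in\cB$.

Write $C_t=C_{t,\cI_t}$. Then
\[
x_t^HC_tx_t=\max_{\theta\ne0}\frac{|w(t)^Hx_t|^2}{\theta^HH_{\cI_t}\theta}.
\]
Given a trajectory $w$ of order $K$, define
\[
\tilde w(i)=\tfrac12\big(\omega^{-i}-\omega^{-(t-j)}\big)w(i).
\]
It has order $K+1$ and vanishes at the missing time. The multiplier has modulus at most one everywhere and at least $1/L$ at $i=t$. By \eqref{eq:energy}, $x_t^HC_tx_t$ is therefore at most $L^2$ times the corresponding quantity for order $K+1$ and training set $[0,t)$. Equation \eqref{eq:tele} and Lemma 4(i), at order $K+1$, give
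\begin{equation}\label{eq:missing}
\sum_{t\in\cB}\E\ln(1+x_t^HC_tx_t)\le(\beta+o(1))\Lambda .
\end{equation}

Let $\mathcal V_t$ be spanned by the $p-r$ leading eigenvectors of $C_t$, chosen measurably from $x_{\cI_t}$. By \eqref{eq:gamma} and interlacing, their eigenvalues are at least $\gamma_t$. Every unit vector $a\in\mathcal V_t$ thus satisfies
\begin{equation}\label{eq:good}
\ln(1+|a^Hx_t|^2)\le\ln(1+x_t^HC_tx_t)+\ln(1/\gamma_t).
\end{equation}
By \eqref{eq:missing} and Lemma 4(ii), the right side has mean at most $(\beta+o(1))\ln\rho$ on average over $\cB$. Any other unit vector obeys the bound $\E\ln(1+\|x_t\|^2)\le\ln\rho+O(1)$.

Comparison with the density $(\epsilon/\pi)(1+|\xi|^2)^{-1-\epsilon}$ shows that any complex variable $\xi$, under any conditioning, satisfies
\begin{equation}\label{eq:maxent}
h(\xi\mid\cdot)\le(1+\epsilon)\,\E\ln(1+|\xi|^2)+\ln(\pi/\epsilon).
\end{equation}
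Take $\epsilon=1/\ln\rho$. Expand $x_t$ in an orthonormal basis, determined by $x_{\cI_t}$, with $p-r$ vectors in $\mathcal V_t$. Summing \eqref{eq:maxent} over the coordinates bounds the average entropy of $x_t$ by $(r+(p-r)\beta+o(1))\ln\rho$.

The space $\mathcal V_t\cap\nu^\perp$ has dimension at least $p-r-1$. Expanding $u_t$ in a basis of $\nu^\perp$ with that many vectors in $\mathcal V_t$ bounds its average entropy by $(r+(p-r-1)\beta+o(1))\ln\rho$. Let $\beta\downarrow\lambda$. \done

\noindent\textbf{Proof of Theorem 1(a).}
Given the target sequence and the random seed, $z_t-s_t$ is the output of a deterministic distortionless processor acting on the target-free data. It therefore suffices to treat such processors with $s=0$.

Let $t\ge L$, and let $\mathcal D_t$ consist of $x_0,\dots,x_{t+D}$ with $d_t$ removed. The variable $F_t$ is a function of $\mathcal D_t$. The chain rule, and the fact that conditioning reduces entropy, give
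\begin{align*}
h(z_t\mid\mathcal D_t)=h(d_t\mid\mathcal D_t)
&=h(x_t,\dots,x_{t+D}\mid x_{[0,t)})-h(u_t,x_{t+1},\dots,x_{t+D}\mid x_{[0,t)})\\
&\ge(D+1)\bar h-h(u_t\mid x_{[0,t)})-\sum_{j=1}^Dh\big(x_{t+j}\mid x_{[0,t+j)\setminus\{t\}}\big).
\end{align*}
By Lemmas 5 and 6, this is at least
\[
\big[(D+1)\chi-(\chi-\bar\lambda)-D\chi-o(1)\big]\ln\rho=(\bar\lambda-o(1))\ln\rho .
\]
Inequality \eqref{eq:maxent} now gives $\E\ln(1+|z_t|^2)\ge(\bar\lambda-o(1))\ln\rho$. The error term depends on neither $t\ge L$ nor the processor. \done

\subsection{Batch Gain}

\noindent\textbf{Proof of Theorem 3.}
Differentiating the Gaussian noise density shows that the derivative in \eqref{eq:gain} equals $\E[\phi(x)\,\overline{\nu^Hn_t}]$. The Cauchy--Schwarz inequality and the density of bounded functions in $L^2$ give
\[
\Gamma_{t,T}=\E\big|\E[\nu^Hn_t\mid x]\big|^2\in[0,1].
\]
Stationarity and martingale convergence show that $\Gamma(\rho)$ exists. By unitary invariance, every coordinate of $n_t$ gives the same value. Since $n-\E[n\mid x]=-\sqrt\rho\,(y-\E[y\mid x])$,
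\[
p\sum_{t<T}(1-\Gamma_{t,T})=\rho\,\E\|y-\E[y\mid x]\|^2=\frac{d\,h(x)}{d\ln\rho}.
\]
The last step is the identity of Guo, Shamai and Verd\'u \cite{gsv}: in standard complex Gaussian noise, $\frac{d}{d\rho}I(y;\sqrt\rho\,y+n)$ equals the minimum mean-square error of $y$.

Integrate in $\ln\rho$, divide by $pT$, and let $T\to\infty$. Bounded convergence gives
\[
\int_1^\rho\Gamma(\rho')\,\frac{d\rho'}{\rho'}=\ln\rho-\frac{\bar h}p+O(1).
\]
Lemmas 5 and 6 give $\bar h=(\chi+o(1))\ln\rho$. The limit is therefore
\[
1-\chi/p=(1-r/p)(1-\bar\lambda)=\max(0,\,1-r/p-rb).
\]
\done

\section{Conclusion}

For strong interferers with band-limited Gaussian responses, nulling does not require a period of stationarity. It is governed by the load $\lambda=prb/(p-r)$. Below load one, a Capon beamformer over weight trajectories outperforms every segmented Capon beamformer by a power of the INR, and no distortionless processor with fixed look-ahead has a better exponent. The remaining factor $\rho^\lambda$ is the cost of operating online. A look-ahead growing slightly faster than $\ln\rho$ removes it to first order.

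The results are asymptotic and give no numerical guarantee at a particular INR. They assume strict band limitation, independent sensor responses, and equal interferer powers and Doppler spectra. Theorem 3 concerns an average over the INR and an optimum over all statistics. Neither pointwise convergence nor attainment by the BTB is claimed. Unequal Doppler spreads, and the exponent for look-ahead proportional to $\ln\rho$, are not resolved here.

\begin{thebibliography}{99}
\bibitem{capon} J. Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, vol. 57, 1969.
\bibitem{rmb} I. S. Reed, J. D. Mallett, and L. E. Brennan, ``Rapid convergence rate in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 10, 1974.
\bibitem{cheng} Z. Cheng, S. Chen, and D. Song, ``Fundamental limits of adaptive beamforming under finite training,'' arXiv:2609.06136, 2026.
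\bibitem{baggeroer} A. B. Baggeroer and H. Cox, ``Passive sonar limits upon nulling multiple moving ships with large aperture arrays,'' in \emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 1999.
\bibitem{mittal} M. Mittal, R. M. Corey, D. Cuji, J. R. Buck, and A. C. Singer, ``Time segmented beamforming via dynamic programming: Theory and implementation,'' arXiv:2605.24825, 2026.
\bibitem{gershman} A. B. Gershman, U. Nickel, and J. F. B\"ohme, ``Adaptive beamforming algorithms with robustness against jammer motion,'' \emph{IEEE Trans. Signal Process.}, vol. 45, 1997.
\bibitem{hayward} S. D. Hayward, ``Adaptive beamforming for rapidly moving arrays,'' in \emph{Proc. CIE Int. Conf. Radar}, 1996.
\bibitem{giannakis} G. B. Giannakis and C. Tepedelenlio\u{g}lu, ``Basis expansion models and diversity techniques for blind identification and equalization of time-varying channels,'' \emph{Proc. IEEE}, vol. 86, 1998.
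\bibitem{lapidoth} A. Lapidoth, ``On the asymptotic capacity of stationary Gaussian fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{morgenshtern} V. I. Morgenshtern, E. Riegler, W. Yang, G. Durisi, S. Lin, B. Sturmfels, and H. B\"olcskei, ``Capacity pre-log of noncoherent SIMO channels via Hironaka's theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{koliander} G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, ``Degrees of freedom of generic block-fading MIMO channels without a priori channel state information,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{forney} G. D. Forney, ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol. 13, 1975.
\bibitem{luck} W. L\"uck, ``Approximating $L^2$-invariants by their finite-dimensional analogues,'' \emph{Geom. Funct. Anal.}, vol. 4, 1994.
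\bibitem{clarke} R. H. Clarke, ``A statistical theory of mobile-radio reception,'' \emph{Bell Syst. Tech. J.}, vol. 47, 1968.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\end{thebibliography}

\end{document}
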